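# The posterior tree of many saturated sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequences that have diverged to the point of saturation carry no information about the tree that connects them. We determine what Bayesian inference makes of $n$ such sequences when the branch lengths have independent exponential priors of rate $\psi$, for any reversible substitution model. As $\psi$ grows, and uniformly in $n$, the interior edges of the posterior tree approach the Kesten–Stigum critical length, and the pendant edges approach an explicit logarithmic value. We also find an asymptotically exact formula for the agreement between two posterior topologies. It shows that the posterior concentrates around one spurious tree when $\psi\gg\log n$, but not when $\psi\ll\log n$. For every fixed $\psi$, it still gives support tending to 1 to $n^{1-o(1)}$ spurious relationships. Longer sequences remove none of these effects.

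*Keywords:* Bayesian phylogenetics; Saturation; Star paradox; Pauplin's formula; Kesten–Stigum threshold

## 1. Introduction

Suppose that $n$ sequences of length $k$ are written down at random, each letter independently of all the others. They are handed to a biologist, who infers their evolutionary tree by Bayesian methods. What tree will be reported, and with how much confidence?

Such data arise in the limit of very ancient divergences, so the question concerns how a standard method behaves once the historical signal has run out. Mihaescu and Steel [1] studied it for two binary sequences. They showed that an exponential prior places the posterior divergence time between about $\frac18\log k$ and $\frac12\log k$, and they asked for results on more sequences. For $n\ge4$ there is also a topology to infer, and one would hope that the posterior leaves it undecided.

We use the usual model [2]. The topology $\tau$ is uniform on the $N=(2n-5)!!$ unrooted binary trees, and the branch lengths $t_e$ are independent exponentials of rate $\psi$. Sites evolve independently under a known irreducible reversible rate matrix $Q$ on a finite alphabet, with stationary distribution $\pi$. Let $-\gamma$ be the largest non-zero eigenvalue of $Q$, and let $m$ be its multiplicity (in [1], $\gamma=2$ and $m=1$). The data are *saturated*: all $nk$ letters are independent with law $\pi$. We assume that $k$ exceeds a fixed power of $n+\psi$, and it may be arbitrarily larger. Put
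$$L=\log n,\qquad \alpha=\psi/\gamma,\qquad \beta=\frac{\sqrt L+\sqrt{L+\alpha}}{\sqrt2}.$$

We first show that the posterior branch lengths are
$$t_e^*=\frac{\log 2}{2\gamma}\quad(e\text{ interior}),\qquad t_e^*=\frac1{4\gamma}\log\frac{mk}{\beta^2}\quad(e\text{ pendant}),\tag{1}$$
with an average error of order at most $\psi^{-1/4}$, uniformly in $n$. The interior value does not involve $n$, $k$ or $\psi$. It solves $2e^{-2\gamma t}=1$, which is the Kesten–Stigum threshold of ancestral state reconstruction [3].

We then show that a natural similarity between two independent posterior topologies, equal to 1 only when they coincide, has mean
$$\frac{\sqrt{L+\alpha}-\sqrt L}{\sqrt{L+\alpha}+\sqrt L}+O(\psi^{-1/4}).$$
The two trees are $o(n)$ rearrangements apart if $\psi\gg\log n$, and $n-o(n)$ apart if $\psi\ll\log n$. If $\psi\gg n^2\log n$, a single fully resolved tree has posterior probability tending to 1. For fixed $\psi$ these results give the branch lengths only to within $O(1)$. In that case we prove separately that spurious near-certainty still occurs, with probability tending to 1 as $n$ grows.

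The closest earlier work concerns the 'star paradox' for three or four taxa. There, data from an unresolved tree give high support to an arbitrary resolution with a probability that does not vanish [2,4,5]. Yang and Zhu [6] showed that such support can become typical when the substitution model is wrong. Here the substitution model is right. The influence of exponential priors on tree length is examined in [7]. For a fixed tree, the growth rate of the marginal likelihood at degenerate distributions is studied in [8,9], using the theory in [10]. These works do not describe the posterior of a growing number of saturated sequences.

Our starting point is Pauplin's formula for the length of a tree [11,12], which turns the exponential prior into a relative entropy. The posterior then behaves like Derrida's random energy model [13]. We borrow two standard tools from that subject, the truncated first moment and Gaussian integration by parts.

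## 2. A Gaussian approximation to the posterior

Throughout, $n\ge4$ and $\psi\ge\psi_0$, where $\psi_0>0$ is arbitrary but fixed. Positive constants $c,C$ depend only on $Q$ and $\psi_0$, and may change from line to line. Sums over $ij$ run over unordered pairs of leaves. The standard inequalities that we use by name can be found in [14].

Let $T_{ij}$ be the distance between leaves $i$ and $j$, and set
$$\mu_{ij}=\sqrt{mk}\,e^{-\gamma T_{ij}},\qquad r=|\mu|,\qquad D=\alpha n/2,$$
where $|\cdot|$ is the Euclidean norm. We will use the following *scaling property*. If all pendant edges are lengthened equally, so that $\mu$ becomes $\lambda\mu$ with $\lambda\le1$, then the prior density is multiplied by $\lambda^D$.

Let $\Pi$ be the posterior. For a vector $G=(G_{ij})$ of independent standard normal variables, let $\Pi_G$ be the distribution whose density with respect to the prior is proportional to $\exp(\mu\cdot G-r^2/2)$.

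**Theorem 1.** *There is a constant $A$ such that, if $k\ge(n+\psi)^A$, the data and $G$ can be coupled so that*
$$\mathbb E\,\|\Pi-\Pi_G\|_{TV}\le Ck^{-c}\le C/(n+\psi).$$

**Proof.** Let $\phi_0=1,\phi_1,\dots$ be an orthonormal eigenbasis of $Q$ in $L^2(\pi)$, with eigenvalues $-\gamma_a$, where $\gamma_1=\dots=\gamma_m=\gamma$. A *monomial of order $s$* in a site pattern $X$ is a product $\prod_{i\in S}\phi_{a_i}(X_i)$ with $|S|=s$ and all $a_i\neq0$.

Let $f(X)$ be the probability of $X$ under $(\tau,t)$, divided by $\prod_i\pi(X_i)$. The coefficient of a monomial in $f$ is its expectation under $(\tau,t)$. Grouping by order gives $f=1+f_2+f_3+\cdots$, where
$$f_2=\sum_{ij}\sum_{a\ne0}e^{-\gamma_aT_{ij}}\phi_a(X_i)\phi_a(X_j).$$
To bound a coefficient of order $s$, restrict the tree to $S$, suppress vertices of degree two, and expand each transition matrix in the eigenbasis. There are at most $C^s$ terms. A term vanishes unless the edges with non-zero index form a forest with leaf set $S$. Such a forest has length at least $\frac s2\min T_{ij}$, as one sees by walking around each component. Hence both $\sup|f_s|$ and the sum of the absolute coefficients of $f_s$ are at most $u^s$, where
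$$u=Cn\exp(-\tfrac\gamma2\min T_{ij}).\tag{2}$$

Let $K=k^\eta$ for a small constant $\eta$, and take $A$ large enough that $n,\alpha\le K$. Let $E$ be the event that every monomial of order 1 to 4, summed over the sites, has absolute value at most $K\sqrt k$. Hoeffding's inequality gives $\mathbb P[E^c]\le CK^4e^{-cK^2}$. Define
$$\hat G_{ij}=(mk)^{-1/2}\sum_{\text{sites}}\sum_{a=1}^m\phi_a(X_i)\phi_a(X_j).$$

Suppose that $E$ holds and $r\le K^5$. Then $u\le CK^4k^{-1/4}$, and
$$\log f=f_2+f_3+f_4-\tfrac12f_2^2+O(u^5).$$
Summed over the sites, $f_3$, $f_4$ and the non-constant part of $f_2^2$ contribute $O(K\sqrt k\,u^3)$. For $a>m$ we have $e^{-\gamma_aT_{ij}}\le(K^5/\sqrt k)^{1+c}$. So the likelihood ratio $\Lambda=\prod_{\text{sites}}f$ satisfies
$$\log\Lambda=\mu\cdot\hat G-r^2/2+O(K^Ck^{-c}),\tag{3}$$
with exponents $C,c$ that do not depend on $\eta$.

Yurinskii's coupling [15, Chapter 10] applies to a sum of independent centred vectors $\xi_s\in\mathbb R^p$. It places the sum within $3\delta$ of a Gaussian vector with the same covariance, except with probability $O(b(1+|\log b|/p))$, where $b=p\delta^{-3}\sum\mathbb E|\xi_s|^3$. The vector $\hat G$ has identity covariance, and $\delta=k^{-1/8}$ gives $b\le Cn^5k^{-1/8}$. We may therefore replace $\hat G$ by $G$ in (3), outside an event of probability $O(K^Ck^{-c})$.

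It remains to discard the region $r>K^5$. Let $\nu$ be the prior probability that $r\le1$. On $E$ and the coupling event, $|\hat G|$ and $|G|$ are at most $CK^2$, so both normalizing constants are at least $\nu e^{-CK^2}$.

If $r>K^5$, then $e^{\mu\cdot G-r^2/2}\le e^{-r^2/4}$ on these events, for large $K$. Also, some $\mu_{ij}$ is at least $r/n$, and $\hat G_{ij}$ has mean $\mu_{ij}$ under $(\tau,t)$. Hoeffding's inequality gives
$$\mathbb E[\Lambda 1_E]=\mathbb P_{\tau,t}[E]\le e^{-cr^2/n^2}.$$
By scaling, the prior probability that $r\le y$ is at most $y^D\nu$ for $y\ge1$, and $D\le K^2$. Summing over dyadic ranges of $r$, the expected contribution of $r>K^5$ to either normalizing constant on these events is $O(\nu e^{-K^7})$. Markov's inequality and a small enough $\eta$ give the first bound. Enlarging $A$ gives the second. □

We assume $k\ge(n+\psi)^A$ from now on, with $A$ large enough that the lengths in (1) are positive. We write $\langle\cdot\rangle$ for an average under $\Pi_G$. The symbols $\mathbb P$ and $\mathbb E$ refer jointly to the data and to any trees drawn from the posterior.

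By (2), data evolved on a tree with all $T_{ij}\ge\frac2\gamma\log k$ are within total variation $Cn^2/k$ of saturated data. Our results therefore also apply to every such finite tree.

## 3. Posterior branch lengths

**Theorem 2.** *Let $(\tau,t)$ be drawn from the posterior, and let $t^*$ be given by (1). For all $\epsilon>0$,*
$$\mathbb P\Big[\frac1{2n-3}\sum_e|t_e-t_e^*|>\epsilon\Big]\le\frac{C}{\epsilon\,\psi^{1/4}}+Ck^{-c}.$$

**Proof.** Put $R=\beta\sqrt n$, $\Gamma=\sqrt{2nL}$ and $\theta=R-\Gamma$. The definition of $\beta$ gives $\theta R=D$, and so $\theta^2\le D\le R^2$.

*Step 1: the prior as a relative entropy.* Let $p_{ij}$ be the number of edges between $i$ and $j$, and let $w_{ij}=2^{1-p_{ij}}$. Extending a path in both directions by fair coin tosses shows that
$$\text{the pairs whose path contains a given path of $s\ge1$ edges have total weight }2^{1-s}.\tag{4}$$
In particular $\sum_{ij}w_{ij}=n/2$, so $v=v(\tau)=(\sqrt{2w_{ij}/n})$ is a unit vector.

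Let $z_e=\gamma(t_e-t_e^*)$, and let $z_{ij}$ be the sum of $z_e$ along the path from $i$ to $j$. Then $\mu_{ij}=Rv_{ij}e^{-z_{ij}}$. Define
$$x=\frac rR,\qquad q_{ij}=\frac{\mu_{ij}^2}{r^2},\qquad\kappa=\sum_{ij}v_{ij}^2\log\frac{v_{ij}^2}{q_{ij}}\ge0.$$
The case $s=1$ of (4) gives Pauplin's formula, $\sum_ez_e=\sum_{ij}w_{ij}z_{ij}$. It follows that
$$\sum_ez_e=\frac n4\kappa-\frac n2\log x.\tag{5}$$
Thus, for every topology, the prior density is the same constant multiple of $e^{-\alpha\sum z_e}=x^De^{-D\kappa/2}$. We normalize $\Pi_G$ by
$$Z=\frac1N\sum_\tau\int x^De^{-D\kappa/2}\,e^{\mu\cdot G-r^2/2}\,dz.$$

*Step 2: $\kappa$ controls the edges.* Obtain $y$ from $z$ by adding $\frac12\log x$ on each pendant edge. Its path sums are $y_{ij}=\frac12\log(v_{ij}^2/q_{ij})$, and $\sum_ey_e=n\kappa/4$. We claim that
$$\|y\|_1\le Cn(\kappa+\sqrt\kappa),\tag{6}$$
even if the pendant coordinates of $z$ are allowed to be any real numbers. It suffices to bound the negative parts $y_e^-$.

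Call a leaf negative if $y_e<0$ on its pendant edge. For a pair $ab$, let $i_1,\dots,i_h$ be the other negative leaves adjacent to its path, in order, with pendant edges $e_1,\dots,e_h$. Then
$$y_{ai_1}+y_{i_1i_2}+\dots+y_{i_hb}=y_{ab}+2(y_{e_1}+\dots+y_{e_h}).$$
Multiply by $w_{ab}$ and sum over pairs. By (4), each negative leaf is passed with total weight $\frac12$. Each $y_{ij}$ on the left receives weight at most $4w_{ij}$. Indeed, if $p_{ij}\ge3$ then the path $ab$ must contain the interior edges of the path $ij$. If $p_{ij}=2$ it must visit the common neighbour of $i$ and $j$, which has total weight $\frac32$. Therefore
$$\sum_{e\text{ pendant}}y_e^-\le\frac{n\kappa}4+4\sum_{ij}w_{ij}y_{ij}^-\le\frac{n\kappa}4+n\sum_{ij}(q_{ij}-v_{ij}^2)_+\le\frac{n\kappa}4+n\sqrt\kappa,$$
where the last step is Pinsker's inequality.

For an interior edge $e$ we have $y_e\ge-\frac12\log2$. Choose leaves $a,b,a',b'$ by fair coin tosses in the four subtrees around $e$, with $a,b$ on the same side. Then $2y_e=y_{aa'}+y_{bb'}-y_{ab}-y_{a'b'}$. A pair $ij$ appears here with probability at most $4w_{ij}$, and only for the at most $2p_{ij}$ edges that touch its path. Hence
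$$\sum_{e\text{ interior}}y_e^-\le8\sum_{ij}w_{ij}p_{ij}\min(1,|y_{ij}|)\le8\Big(\sum_{ij}w_{ij}p_{ij}^2\Big)^{1/2}\Big(\sum_{ij}w_{ij}\min(1,y_{ij}^2)\Big)^{1/2}.$$
The last sum is at most $Cn\kappa$, since $\min(1,s^2)\le C(e^{-2s}-1+2s)$.

By (4), $\sum w_{ij}p_{ij}^2=\sum_{e,e'}2^{1-s(e,e')}$, where $s(e,e')$ counts the edges of the shortest path containing $e$ and $e'$. Root the tree at a leaf and identify edges with their lower endpoints. At most $2^b$ edges $e'$ are reached from $e$ by $a$ steps up and $b$ steps down, and these have $s(e,e')\ge a+b$. By symmetry we may restrict to $b\le a$ at the cost of a factor 2. The sum is then at most $4n\sum_a(a+1)2^{1-a}\le Cn$. This proves (6).

In the next two steps we root the tree at an interior vertex. The *height* of a vertex is the sum of the edge coordinates on its path from the root. Passing from edge coordinates to heights preserves volume. A path sum is the sum of the heights of its ends, minus twice the height of their last common ancestor.

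*Step 3: a lower bound on $Z$.* We show that
$$\mathbb E\log Z\ge-\theta^2/2-Cn\sqrt\alpha.\tag{7}$$
Take a caterpillar tree with leaves in positions $1,\dots,n$. Let $\delta=1/(4+\alpha)$. Restrict $z$ to the box in which the non-root interior heights lie in $[0,\delta]$ and the leaf heights lie in $[\delta,2\delta]$. This box has volume $\delta^{2n-3}$. On it all branch lengths are positive, $0\le z_{ab}\le4\delta$, and $\alpha\sum z_e\le2n$.

Fix $z$ in the box, index $\mu$ by positions, and put $s_b^2=\sum_{a<b}\mu_{ab}^2$. Using (4),
$$s_1=0,\qquad s_b\le\beta\ \ (1<b<n),\qquad s_n\le\sqrt2\beta,\qquad\mu_{ab}\le2\beta\,2^{-(b-a)/2}.$$
For an assignment $\sigma$ of sequences to positions, let $H(\sigma)=\sum_{a<b}\mu_{ab}G_{\sigma(a)\sigma(b)}$. Put $\ell=\sqrt{2L}-1$ and $F(s)=\frac12s^2-\frac12(s-\ell)_+^2$. The function $F$ is $\ell$-Lipschitz on $[0,\infty)$. We will establish that
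$$\mathbb E\log\frac1{n!}\sum_\sigma e^{H(\sigma)}\ge\sum_bF(s_b)-Cn\sqrt\alpha.\tag{8}$$

Let $B=\lceil L\rceil$, and let $n_0$ be a large constant. Call position $b$ *active* if $n\ge n_0$ and $B<b\le n-n/L$. For active $b$, put
$$H_b(l)=\sum_{a=b-B}^{b-1}\mu_{ab}G_{\sigma(a)l},\qquad\tilde s_b^{\,2}=\sum_{a=b-B}^{b-1}\mu_{ab}^2.$$
For other $b$, set both to zero. The coefficients $\mu_{ab}$ omitted from these sums total at most $C\beta n/L$. Note also that $\beta/\sqrt L\le C\sqrt\alpha$ and $\mathbb E\max G_{ij}^2\le CL$.

Generate $\sigma$ sequentially, choosing $\sigma(b)=l$ among the unused sequences with probability proportional to $e^{H_b(l)}$. Let $S_b$ be the average of $e^{H_b(l)}$ over those sequences. The probability of $\sigma$ is $\frac1{n!}\prod_be^{H_b(\sigma(b))}/S_b$. By Jensen's inequality and the bound on the omitted coefficients, the left side of (8) is at least $\sum_b\mathbb E\log S_b-Cn\sqrt\alpha$.

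Fix an active $b$, and condition on $\sigma(1),\dots,\sigma(b-B-1)$. The entries of $G$ among the remaining sequences have not been examined, so they are still independent standard normals. Consider any fixed choice of the next $B$ sequences. At least $n/L$ candidates $l$ remain, and $H_b(l)=\tilde s_b\xi_l$ with the $\xi_l$ independent standard normals. Put $h=\min(\tilde s_b,\ell)$ and
$$U_l=e^{h\xi_l-h^2/2}\,1\{h\le\xi_l\le h+\tfrac12\}.$$
Then $e^{H_b(l)}\ge U_le^{F(\tilde s_b)}$. Moreover, $\mathbb EU_l=c_0:=\mathbb P[0\le\xi_l\le\frac12]$, and $0\le U_l\le ne^{-\sqrt{L/2}}$. Chernoff's inequality, with a union bound over the $B$ choices, gives
$$\mathbb P\big[S_b<\tfrac12c_0e^{F(\tilde s_b)}\big]\le n^B\exp\big(-ce^{\sqrt{L/2}}/L\big)\le n^{-2}.$$
We always have $\log S_b\ge-C\beta\max|G_{ij}|$. By Cauchy–Schwarz it follows that $\mathbb E\log S_b\ge F(\tilde s_b)-C\sqrt\alpha$. Finally, $\sum_b(F(s_b)-F(\tilde s_b))\le C\ell\beta n/L$. This establishes (8).

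Subtracting $r^2/2=\frac12\sum s_b^2$ from $\sum F(s_b)$ leaves
$$-\tfrac12\sum_b(s_b-\ell)_+^2\ge-\tfrac n2(\beta-\ell)^2-C\beta\ell\ge-\theta^2/2-Cn\sqrt\alpha.$$
Each caterpillar topology arises from 8 assignments, and $n!/(8N)\ge2^{-n}$. Jensen's inequality over the box now gives (7).

*Step 4: a matching upper bound.* Fix $\tau$ and an integer $i\ge1$, and consider the unit vectors $\mu/r=(v_{ab}e^{-y_{ab}})$ with $\kappa\le i$. Round the heights of $y$ to multiples of $\delta'\le1$. Two points with the same rounding have path sums within $4\delta'$, so their unit vectors are within $C\delta'$. By (6), there are at most $(Ci/\delta')^{2n}$ roundings. Dudley's entropy bound gives
$$\mathbb E\sup_{\kappa\le i}\mu\cdot G/r\le C\sqrt{n\log(e+i)}.$$
Apply Gaussian concentration, with a union bound over $i$ and over the $N\le e^{\Gamma^2/2}$ topologies. This yields a random integer $J\ge0$, with $\mathbb P[J>j]\le e^{-j^2/2}$, such that for all $(\tau,z)$,
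$$\mu\cdot G\le r(\Gamma+Y_J),\qquad\text{where }Y_j=j+C\sqrt{n\log(e+\kappa)}.\tag{9}$$

By (9) and a Gaussian change of measure,
$$\mathbb E\big[e^{\mu\cdot G-r^2/2}1\{J=j\}\big]\le\exp\big(-\tfrac12(r-\Gamma-Y_j)_+^2\big).$$
Use the inequality $(\theta+s)_+^2\ge\theta^2+2\theta s+s_+^2$ with $s=r-R-Y_j$. Since $s_+^2\ge\frac12(r-R)_+^2-Y_j^2$, we obtain
$$\tfrac12(r-\Gamma-Y_j)_+^2\ge\tfrac12\theta^2+D(x-1)+\tfrac D4(x-1)_+^2-\theta Y_j-\tfrac12Y_j^2.$$
As $\theta\le\sqrt D$ and $\alpha$ is bounded below,
$$\theta Y_j+\tfrac12Y_j^2\le D\kappa/4+Cn\sqrt\alpha\,(1+j^2).$$

Let $I(x)=x-1-\log x$ and $\Xi=\frac D8\big(\kappa+I(x)+(x-1)^2\big)$. We have $(x-1)^2\le2I(x)+(x-1)_+^2$. Combining these estimates,
$$\mathbb E\big[Z\langle e^\Xi\rangle1\{J=j\}\big]\le e^{-\theta^2/2+Cn\sqrt\alpha(1+j^2)}\;\frac1N\sum_\tau\int e^{-DI(x)/2-D\kappa/8}\,dz.$$

To bound the integral, let the pendant coordinates range over all real numbers. Shifting them equally translates $\log x$ and fixes $\kappa$. So the image of $e^{-D\kappa/8}dz$ under $\log x$ is a multiple of Lebesgue measure. By (6) and the volume of an $\ell^1$ ball, that multiple is at most
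$$\sum_{i\ge1}e^{-D(i-1)/8}(Ci)^{2n}\le C^n.$$
Also $\int_0^\infty e^{-DI(x)/2}\,dx/x\le C$. Summing over $j$, with a larger constant $C$, gives
$$\mathbb E\big[Z\langle e^\Xi\rangle e^{-Cn\sqrt\alpha(1+J^2)}\big]\le e^{-\theta^2/2}.$$
Jensen's inequality and (7) now yield $\mathbb E\langle\Xi\rangle\le Cn\sqrt\alpha$. That is,
$$\mathbb E\big\langle\kappa+I(x)+(x-1)^2\big\rangle\le C\alpha^{-1/2}.\tag{10}$$
Since $|\log x|\le|x-1|+I(x)$, (6) and (10) imply
$$\mathbb E\langle\|z\|_1\rangle\le Cn\alpha^{-1/4}.\tag{11}$$
The result follows from Markov's inequality and Theorem 1. □

For the model of [1], with $n$ and $\psi$ fixed, every pair of sequences is thus placed at distance $\frac14\log k+O(1)$ in probability. The saturated history is reported as a rapid radiation, whose age is set by the length of the sequences.

## 4. Posterior agreement on a topology

Define the similarity of two topologies by
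$$\operatorname{sim}(\tau,\tau')=v(\tau)\cdot v(\tau')=\frac4n\sum_{ij}2^{-(p_{ij}+p'_{ij})/2}\in(0,1].$$

**Theorem 3.** *Let $\tau,\tau'$ be drawn independently from the posterior given the same saturated data. Then*
$$\Big|\,\mathbb E\operatorname{sim}(\tau,\tau')-\frac{\sqrt{L+\alpha}-\sqrt L}{\sqrt{L+\alpha}+\sqrt L}\,\Big|\le C\psi^{-1/4},$$
*and $1-\mathbb E\operatorname{sim}(\tau,\tau')\le C\sqrt{L/\psi}$.*

**Proof.** By Theorem 1 we may work with $\Pi_G$, for which the mean similarity is $\mathbb E|\langle v\rangle|^2$. The fraction in the statement equals $D/R^2$. Relative entropy dominates squared Hellinger distance, so $|\mu/r-v|^2\le\kappa$. Hence (10) gives
$$\mathbb E\langle|\mu/R-v|^2\rangle\le C\alpha^{-1/2}.\tag{12}$$
Gaussian integration by parts gives
$$\mathbb E\langle\mu\cdot G\rangle=\mathbb E\langle r^2\rangle-\mathbb E|\langle\mu\rangle|^2.\tag{13}$$
By the scaling property,
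$$\big\langle\lambda^De^{(\lambda-1)\mu\cdot G-(\lambda^2-1)r^2/2}\big\rangle\le1\qquad(0<\lambda\le1),$$
with equality at $\lambda=1$. Differentiating there shows that $\langle r^2-\mu\cdot G\rangle\le D$, and so
$$\mathbb E|\langle\mu\rangle|^2\le D.\tag{14}$$
(The same pair of integrations by parts is used in singular learning theory [10].)

In the other direction, (9), (10) and Cauchy–Schwarz give
$$\mathbb E\langle\mu\cdot G\rangle\le\Gamma\,\mathbb E\langle r\rangle+CR\sqrt n.\tag{15}$$
Now $R(R-\Gamma)=D$ and $\sqrt n/R\le\sqrt{2/\alpha}$. So (10), (13) and (15) imply
$$\mathbb E|\langle\mu\rangle|^2\ge D-CR^2\alpha^{-1/4}.$$
Together with (12) and (14), this proves the first claim. For the second, (12), (13) and (15) give
$$1-\mathbb E|\langle v\rangle|^2=\mathbb E\langle|v-\langle v\rangle|^2\rangle\le C\alpha^{-1/2}+\frac2{R^2}\mathbb E\langle\mu\cdot G\rangle\le C\sqrt{L/\alpha}.\qquad\square$$

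We now express this in terms of the tree bisection and reconnection distance $d_{\rm TBR}$, which is always less than $n$. An *agreement forest* for two trees is a partition of the leaves into blocks with two properties: each block has the same restricted topology in both trees, and the blocks span vertex-disjoint subtrees in each tree. The least possible number of blocks is $d_{\rm TBR}+1$ [16].

**Corollary 4.** *With $\tau,\tau'$ as in Theorem 3:*

1. *$\mathbb E\max_{\tau_0}\Pi(\tau=\tau_0)\ge1-Cn\sqrt{(\log n)/\psi}$.*
2. *If $\psi/\log n\to\infty$, then $d_{\rm TBR}(\tau,\tau')/n\to0$ in probability.*
3. *If $\psi/\log n\to0$, then $d_{\rm TBR}(\tau,\tau')/n\to1$ in probability.*

**Proof.** Let $\Delta=\sum_{ij}\big(\sqrt{w_{ij}}-\sqrt{w'_{ij}}\big)^2=n(1-\operatorname{sim}(\tau,\tau'))$.

For (1), suppose that $\tau\ne\tau'$, and let $S|S^c$ be a split of $\tau$ that is not in $\tau'$. The pairs crossing it have total $w$-weight 1. The tree $\tau'$ displays some quartet $ab|a'b'$ with $a,a'\in S$ and $b,b'\notin S$.

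In the cyclic leaf order of a uniformly random planar embedding of $\tau'$, leaves $i$ and $j$ are adjacent with probability $2w'_{ij}$ (see [12]). This cycle always crosses the split at least twice. With probability $\frac12$ it alternates on the quartet, and then it crosses at least four times. So the crossing pairs have $w'$-weight at least $\frac32$, and
$$\Delta\ge(\sqrt{3/2}-1)^2>\tfrac1{20}.$$
Hence $\mathbb P[\tau\ne\tau']\le20\,\mathbb E\Delta$. The largest posterior probability of a topology is at least the posterior probability that $\tau=\tau'$, which proves (1).

For (2), fix an integer $B$. Call a leaf $i$ bad if some $j$ has $p_{ij}\ne p'_{ij}$ and $\min(p_{ij},p'_{ij})\le4B$. There are at most $C2^{4B}\Delta$ bad leaves. Root $\tau$ at a leaf, and repeatedly remove a minimal rooted subtree with at least $B$ vertices. This cuts $\tau$ into at most $2n/B+1$ pieces, each with fewer than $2B$ vertices. Use the leaves of each piece with no bad leaf as a block, and make all other leaves singletons.

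Within a block $p=p'$, so the restricted topologies agree. Suppose that the subtrees spanned by two blocks met in $\tau'$. Neither block could be a singleton. On their union we would have $p'\le4B$, and hence $p=p'$. Leaf distances determine the spanned subtree, so the two subtrees would also meet in $\tau$, which is impossible. We therefore have an agreement forest, and
$$d_{\rm TBR}\le2n/B+CB2^{4B}\Delta.$$
Since $\mathbb E\Delta/n\to0$ and $B$ is arbitrary, (2) follows.

For (3), work with $\Pi_G$. Suppose that there is an agreement forest with at most $(1-\epsilon)n$ blocks, and that $\|z\|_1,\|z'\|_1\le Mn$. A block of size $s$ contains $\lfloor s/2\rfloor$ pairs whose paths in the common restricted tree are edge-disjoint. We thus obtain at least $\epsilon n/2$ pairs whose paths are edge-disjoint in both trees. For each of them,
$$\mu_{ij}\mu'_{ij}=4\beta^2\exp\big(-\tfrac{\log2}2(p_{ij}+p'_{ij})-z_{ij}-z'_{ij}\big).$$
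The exponents sum to at least $-(2+2M)n$. Jensen's inequality gives $\mu\cdot\mu'\ge c(\epsilon,M)\,n\beta^2$. But $\mu\cdot\mu'$ is non-negative and has mean at most $D$, by (14). So this event has probability $O(\alpha/\beta^2)$, which tends to 0. Letting $M\to\infty$ and using (11) completes the proof. □

## 5. Spurious certainty when $\psi$ is fixed

For fixed $\psi$ and large $n$, Corollary 4 shows that the posterior as a whole is diffuse. It is nevertheless almost certain of many particular relationships.

To calibrate the next result, note that the number of topologies with $p_{ij}=p$ is
$$\frac{(p-1)(2n-p-4)!}{2^{n-p-1}(n-p-1)!}$$
(see [17]). Comparing consecutive terms shows that this event has prior probability at most $(p-1)/(2n-5)$. So the event $p_{ij}\le s$ has prior probability $O(s^2/n)$.

**Theorem 5.** *Fix any $\psi>0$, and let $a=5\alpha+4$. With probability tending to 1 as $n\to\infty$, there are at least $n/(\log n)^{a+1}$ pairs $ij$ for which*
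$$\Pi\big(p_{ij}\le(\log n)^{a+3}\big)\ge1-o(1).$$

**Proof.** We work with $\Pi_G$, and constants may now depend on $\psi$. Define $g>0$ by $e^{g^2/2}=nL^a$, and let $\mathcal E$ be the set of pairs with $G_{ij}>g$. With high probability, $|\mathcal E|$ is of order $nL^{-a-1/2}$ and no leaf belongs to more than $L$ of these pairs. We first show that
$$\text{conditionally on }G_{12}>g,\qquad\Pi_G(\mu_{12}\le1/g)\to0\text{ in probability}.\tag{16}$$

Under this conditioning, $G_{12}\le g+1$ with high probability. Let $Z^\circ$ be the value of $Z$ when $G_{12}$ is replaced by an independent standard normal. With high probability, the quantity in (16) is at most $e^2Z^\circ/Z$.

We compare both $Z$ and $Z^\circ$ with an integral $Z^-$ over trees on the leaves $3,\dots,n$. It has integrand $e^{-\alpha\sum z_e}e^{\mu\cdot G-r^2/2}$, uses the same centring (1) and the same factor $1/N$, and is restricted to
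$$\|z\|_1\le\tfrac1{10}n\log L,\qquad r^2\le nL^2.\tag{17}$$
Write $z_i$ for the coordinate of the pendant edge at leaf $i$. By (10), (11) and exchangeability of the leaves, with high probability at least half of $Z^\circ$ comes from trees with the following properties:

- deleting leaves 1 and 2 gives a tree that satisfies (17);
- $p_{12}\ge4$ and $z_1,z_2\ge-\log L$;
- any leaf $l$ that forms a cherry with leaf 1 or leaf 2 has $z_l\ge-L$.

Such a tree is obtained by attaching 1 and 2 to different edges of the smaller tree. The allowed attachment points have total length $O(nL)$. Integrating over each new pendant edge gives a factor $O(L^\alpha)$. The additional likelihood factor has conditional mean 1. By Markov's inequality, with high probability,
$$Z^\circ\le n^2L^{2\alpha+3}Z^-.\tag{18}$$

Conversely, a tree satisfying (17) has at least $n/2$ leaves $l$ with $|z_l|\le\log L$ and $\sum_j\mu_{lj}^2\le10L^2$. On the pendant edge of such a leaf, choose a point within distance $1/\gamma$ of its inner end. Attach the cherry $\{1,2\}$ there, by an edge with coordinate in $[3\log L,3\log L+1]$. Take $z_1\in[0,1]$, and take $z_2$ so that $|\mu_{12}-G_{12}|\le1$.

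Since $\mu_{12}=\beta e^{-z_1-z_2}$ and $\beta/g\to1$, the coordinate $z_2$ is bounded and ranges over an interval of length at least $c/g$. The prior factor is at least $cL^{-3\alpha}$, and the pair $\{1,2\}$ contributes a likelihood factor of at least $e^{(g^2-1)/2}$.

For $i=1,2$ and $j\notin\{1,2,l\}$ we have $\mu_{ij}\le CL^{-2}\mu_{lj}$ and $\mu_{il}\le C\beta L^{-2}$. These remaining entries of $\mu$ therefore have squared norm $O(L^{-2})$. The corresponding entries of $G$ are independent of everything used so far. By Jensen's inequality, their averaged likelihood factor is at least $\frac12$ with high probability. Hence
$$Z\ge c\,nL^{-3\alpha-1/2}e^{g^2/2}Z^-=c\,n^2L^{2\alpha+7/2}Z^-.$$
Together with (18), this proves (16).

It remains to pass from distances to edge counts. Let $T^\circ_{ij}$ be the total length of the interior edges between $i$ and $j$, so that
$$\mu_{ij}=\beta\exp(-z_i-z_j-\gamma T^\circ_{ij}).$$
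By the degree bound, at most $\|z\|_1L^{-a-1}$ pairs in $\mathcal E$ have $|z_i|+|z_j|>L^{a+2}$. Thus, by (11) and (16), with high probability all but $o(|\mathcal E|)$ pairs in $\mathcal E$ have $T^\circ_{ij}\le CL^{a+2}$ in a posterior tree.

Averaged over $G$, the posterior has density proportional to $\mathbb E[1/Z(G+\mu)]$ with respect to the prior. The function $Z$ increases in every coordinate of $G$, so this density increases in every branch length. Given $\tau$, Harris's inequality therefore bounds the probability of the decreasing event
$$T^\circ_{ij}\le(p_{ij}-2)/(2e\psi)$$
by its prior probability, which is at most $2^{-(p_{ij}-2)}$. By a union bound, with high probability this event occurs for no pair with $p_{ij}\ge4L+2$.

So, with high probability, all but $o(|\mathcal E|)$ pairs in $\mathcal E$ have $p_{ij}\le L^{a+3}$. By Markov's inequality, with high probability at least half of the pairs in $\mathcal E$ satisfy this bound with posterior probability $1-o(1)$. Theorem 1 completes the proof. □

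## 6. The case where $\psi$ has a prior

These effects come from fixing the exponential rate. For a fixed number of sequences, a hierarchical prior of the kind used in [18] removes the dependence of the topology on the noise.

**Theorem 6.** *Fix $n$, and give $\psi$ a gamma prior. As $k\to\infty$, the posterior on topologies for saturated data converges in probability to a non-random distribution that is invariant under relabelling the leaves.*

**Proof.** Let $T=\min T_{ij}$, and let $b$ be the shape parameter of the gamma prior. Given $\tau$, we can write $T=T_1/\psi$, where $T_1$ is the minimum distance for branch lengths of rate 1. By dominated convergence, the prior probability of topology $\tau$ together with $T>s$ is asymptotic to $c_\tau s^{-b}$. Here $c_\tau>0$ is proportional to $\mathbb E[T_1^b\mid\tau]$, and so depends only on the shape of $\tau$.

Put $s=\log(mk)/(2\gamma)$, and split the marginal likelihood ratio into three parts. On $T>s+\sqrt s$ we have $r\to0$ uniformly, so $\Lambda\to1$ uniformly in probability, by (3). The region $|T-s|\le\sqrt s$ has prior mass $o(s^{-b})$, and $\mathbb E\Lambda=1$. On $T<s-\sqrt s$ some $\mu_{ij}$ exceeds $e^{\gamma\sqrt s}$, and Hoeffding's inequality gives
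$$\mathbb E\big[\Lambda1\{|\hat G|\le s\}\big]\le\exp\big(-c(e^{\gamma\sqrt s}-s)^2\big)=o(s^{-b}).$$
Since $|\hat G|\le s$ with high probability, only the first part matters. The posterior probability of $\tau$ therefore converges to $c_\tau/\sum_{\tau'}c_{\tau'}$. □

## References

[1] R. Mihaescu, M. Steel, Logarithmic bounds on the posterior divergence time of two sequences, Appl. Math. Lett. 23 (2010) 975–979.

[2] Z. Yang, B. Rannala, Branch-length prior influences Bayesian posterior probability of phylogeny, Syst. Biol. 54 (2005) 455–470.

[3] W. Evans, C. Kenyon, Y. Peres, L.J. Schulman, Broadcasting on trees and the Ising model, Ann. Appl. Probab. 10 (2000) 410–433.

[4] M. Steel, F.A. Matsen, The Bayesian "star paradox" persists for long finite sequences, Mol. Biol. Evol. 24 (2007) 1075–1079.

[5] E. Susko, On the distributions of bootstrap support and posterior distributions for a star tree, Syst. Biol. 57 (2008) 602–612.

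[6] Z. Yang, T. Zhu, Bayesian selection of misspecified models is overconfident and may cause spurious posterior probabilities for phylogenetic trees, Proc. Natl. Acad. Sci. USA 115 (2018) 1854–1859.

[7] B. Rannala, T. Zhu, Z. Yang, Tail paradox, partial identifiability, and influential priors in Bayesian branch length inference, Mol. Biol. Evol. 29 (2012) 325–335.

[8] P. Zwiernik, An asymptotic behaviour of the marginal likelihood for general Markov models, J. Mach. Learn. Res. 12 (2011) 3283–3310.

[9] M. Drton, S. Lin, L. Weihs, P. Zwiernik, Marginal likelihood and model selection for Gaussian latent tree and forest models, Bernoulli 23 (2017) 1202–1232.

[10] S. Watanabe, Algebraic Geometry and Statistical Learning Theory, Cambridge University Press, 2009.

[11] Y. Pauplin, Direct calculation of a tree length using a distance matrix, J. Mol. Evol. 51 (2000) 41–47.

[12] C. Semple, M. Steel, Cyclic permutations and evolutionary trees, Adv. Appl. Math. 32 (2004) 669–680.

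[13] B. Derrida, Random-energy model: an exactly solvable model of disordered systems, Phys. Rev. B 24 (1981) 2613–2626.

[14] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[15] D. Pollard, A User's Guide to Measure Theoretic Probability, Cambridge University Press, 2002.

[16] B.L. Allen, M. Steel, Subtree transfer operations and their induced metrics on evolutionary trees, Ann. Comb. 5 (2001) 1–15.

[17] M.A. Steel, D. Penny, Distributions of tree comparison metrics: some new results, Syst. Biol. 42 (1993) 126–141.

[18] M.A. Suchard, R.E. Weiss, J.S. Sinsheimer, Bayesian selection of continuous-time Markov chain evolutionary models, Mol. Biol. Evol. 18 (2001) 1001–1013.
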